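# Minimax Generalization Guarantees for Asynchronous Learning: Beyond Balanced Participation and Unlimited Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In asynchronous learning, fast workers run out of fresh data while slow workers run out of time. We study the best excess risk that any algorithm can reach by a deadline, for arbitrary worker speeds and local sample sizes. The answer is governed by an explicit functional $\Phi$ of the worker participation. For convex and $L$-smooth losses with radius $R$, noise $\sigma$ at the optimum and $N$ usable examples, every randomized algorithm has worst-case excess risk $\Omega(LR^2\Phi+\min\{LR^2,\sigma R/\sqrt N\})$, however often it revisits its data. A single-pass multilevel variant of asynchronous SGD attains this bound up to a universal constant under low noise, and at every noise level under a mild participation condition. In all remaining cases it does so with a deadline longer by a factor $O(\log\log N)$. The algorithm can be polynomially faster than the time complexity known to be optimal for bounded-variance oracles. For $G$-Lipschitz losses with proximal access, the minimax excess risk is $\Theta(GR\sqrt\Phi)$ for every participation profile.

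## 1. Introduction

Large models are often trained by many workers, each storing part of the data and computing at its own pace. Asynchronous stochastic gradient descent (ASGD) keeps all of them busy by applying each gradient on arrival (Agarwal & Duchi, 2011; Recht et al., 2011). The resulting gradients are stale, and the workers contribute unequally.

Xie & Lei (2026) showed that this unequal participation matters for generalization. They consider $m\le n$ workers with $n$ examples each, and let $1/k$ be the share of the updates made by the busiest worker. For convex and smooth losses they bound the excess risk of ASGD by $O((m/k)/\sqrt{mn})$. Under balanced participation and low noise they obtain $O(1/(mn))$ after order $m^2n$ updates.

These are upper bounds for one algorithm, so they leave open what unequal participation must cost. Can a fast worker make up for slow ones by revisiting its own examples? Should the server wait for the slow workers, discard them, or do something else? Optimal time complexities for unequal speeds (Tyurin & Richtárik, 2023) do not settle these questions, because they give each worker unlimited fresh samples and do not use the smoothness of individual losses. We answer them with lower and upper bounds for every collection of speeds and sample sizes. Our contributions are as follows.

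• We identify a functional $\Phi$ of the worker participation and prove a lower bound of order $LR^2\Phi$ for all randomized algorithms. It holds for realizable least squares and allows any number of passes.

• We give an algorithm, *multilevel ASGD*, that corrects large stale batches with smaller and fresher ones. It matches the lower bound while using each example in only one update.

• We extend the results to non-smooth losses with proximal access. The bounds match for all Lipschitz problems, and for Hölder-continuous gradients under low noise.

• We evaluate $\Phi$ on concrete systems. With one fast worker, many slow ones and enough data, the optimal time depends on the geometric mean of the two computation times. Waiting for the slow workers and discarding them can both be polynomially slower.

## 2. Related Work

### 2.1. Asynchronous SGD

Mishchenko et al. (2022) and Koloskova et al. (2022) proved convergence rates for ASGD under arbitrary delays, and Zhu & Wu (2026) did so with delay-independent constant step sizes. Suppose worker $j$ needs time $h_j$ per gradient, with $h_1\le\dots\le h_m$. For convex problems with gradient variance uniformly bounded by $\sigma^2$, Tyurin & Richtárik (2023) showed that the optimal time to accuracy $\epsilon$ is of order

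$$\min_{k\in[m]}\Big(\frac1k\sum_{j=1}^k\frac1{h_j}\Big)^{-1}\Big(\frac{\sqrt LR}{\sqrt\epsilon}+\frac{\sigma^2R^2}{k\epsilon^2}\Big).\tag{2.1}$$

It is attained by accelerated Rennala SGD, which discards stale gradients. Later work treats varying speeds (Tyurin, 2025), heterogeneous objectives (Tyurin, 2026) and non-convex variance reduction (Tyurin et al., 2024; Tovmasyan et al., 2026).

### 2.2. Generalization and Minimax Rates

Generalization bounds for ASGD (Regatti et al., 2019; Xie & Lei, 2026) build on the stability analyses of Hardt et al. (2016) and Lei & Ying (2020). Woodworth et al. (2018) proved lower bounds for parallel learning in terms of the depth and size of a computation graph. These two parameters do not record which worker owns which examples. Woodworth & Srebro (2021) obtained optimal optimistic rates for synchronous mini-batches, and Novoselov et al. (2026) study interpolation under intermittent communication.

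A local sample has also been used to precondition or stabilize global updates (Shamir et al., 2014; Lee et al., 2017; Hendrikx et al., 2020). Our lower bound limits what this can achieve independently of the dimension. To our knowledge, the minimax excess risk under unequal speeds and individually smooth convex losses was not known, even with unlimited local data. Table 1 compares the closest results.

*Table 1.* Results for convex and smooth problems. $U$: unequal speeds; $D$: finite local datasets; $O$: optimistic rates; $B$: lower bound. $K$ is the number of gradients per worker. The symbol $(^*)$ refers to the conditions of Corollary 4.6.

| Reference | $U$ | $D$ | $O$ | $B$ | Guarantee |
|---|---|---|---|---|---|
| Woodworth & Srebro (2021) | × | × | ✓ | ✓ | $LR^2/K^2+LR^2/(mK)+\sigma R/\sqrt{mK}$ |
| Tyurin & Richtárik (2023) | ✓ | × | × | ✓ | Time (2.1), uniformly bounded variance |
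| Xie & Lei (2026) | ✓ | ✓ | ✓ | × | $(m/k)/\sqrt{mn}$ after order $mn$ updates |
| Thms. 4.1 and 4.4 | ✓ | ✓ | ✓ | ✓ | $LR^2\Phi+\min\{LR^2,\sigma R/\sqrt N\}$ $^*$ |

## 3. Preliminaries

Let $F(\mathbf w)=\mathbb E_{\mathbf z\sim\mathcal D}[f(\mathbf w;\mathbf z)]$ be a finite population risk on $\mathbb R^d$. Norms are Euclidean, and $\lesssim,\gtrsim,\asymp$ hide only universal constants.

**Definition 3.1.** Let $\alpha\in[0,1]$, $L,R>0$ and $\sigma\ge0$. The class $\mathcal P_\alpha(L,R,\sigma)$ contains the problems $(f,\mathcal D)$ with the following properties.

• Each $f(\cdot;\mathbf z)$ is convex, and $\|\nabla f(\mathbf w;\mathbf z)-\nabla f(\mathbf w';\mathbf z)\|\le L\|\mathbf w-\mathbf w'\|^\alpha$. If $\alpha=0$, then $\nabla f$ is a fixed choice of subgradient.

• $F$ has a minimizer $\mathbf w^*$ with $\|\mathbf w^*\|\le R$ and $\mathbb E\|\nabla f(\mathbf w^*;\mathbf z)\|^2\le\sigma^2$.

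The smooth case is $\alpha=1$. For non-negative smooth losses one may take $\sigma^2=2LF(\mathbf w^*)$, which gives the setting of Xie & Lei (2026).

### 3.1. Asynchronous Learning

Worker $j\in[m]$ holds $n_j\ge1$ examples $\mathbf z_{i,j}$, all drawn independently from $\mathcal D$. In a *job*, the server sends a point $\mathbf w$ and an index $i$ to an idle worker $j$. After time $h_j>0$ it receives $f(\mathbf w;\mathbf z_{i,j})$ and $\nabla f(\mathbf w;\mathbf z_{i,j})$. We order the workers so that $h_1\le\dots\le h_m$. Computation at the server is free. This is the fixed computation model of Mishchenko et al. (2022), with finite local data.

An *algorithm* is any measurable, possibly randomized rule that schedules jobs using the replies received so far and returns $\widehat{\mathbf w}$ by a deadline $\mathcal T$. It knows the class parameters, $\mathcal T$ and all $(h_j,n_j)$. It learns about $(f,\mathcal D)$ only through jobs. Its points need not lie in the span of past gradients. The minimax excess risk for smooth problems is

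$$\mathcal E=\sup_d\ \inf_{\text{algorithms}}\ \sup_{(f,\mathcal D)\in\mathcal P_1(L,R,\sigma)}\mathbb E[F(\widehat{\mathbf w})]-F(\mathbf w^*).$$

### 3.2. Worker Participation

Worker $j$ can finish $K_j=\lfloor\mathcal T/h_j\rfloor$ jobs, which we call its *budget*. It can therefore use at most $\bar n_j=\min\{n_j,K_j\}$ distinct examples. Let $N=\sum_j\bar n_j$ be the number of *usable* examples, and assume $N\ge1$.

**Definition 3.2** (Participation profile). Let $\kappa_1\ge\dots\ge\kappa_N$ be the sequence in which $K_j$ is listed $\bar n_j$ times, and put $\kappa_s=0$ for $s>N$. Define $N(k)=|\{s:\kappa_s\ge k\}|$ for $k\ge1$, and

$$H=|\{s:\kappa_s\ge s\}|,\qquad\Phi=\sum_{s>H}\frac1{s^2(1+\kappa_s)}.\tag{3.1}$$

Thus $\kappa_s$ is the budget of the worker that owns the $s$-th fastest example, and $H$ is the Hirsch index of the profile. Our results show that $1/\Phi$ acts as an effective sample size. By monotonicity, $\Phi\ge1/(s(1+\kappa_s))$ for each $s>H$. Taking $s=N+1$ and $s=H+1$ gives

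$$\Phi\ge\max\Big\{\frac1{N+1},\frac1{(H+1)^2}\Big\}.\tag{3.2}$$

## 4. Generalization for Smooth Problems

We first prove that no algorithm avoids the term $LR^2\Phi$, and then give an algorithm that attains it. The proofs are in Appendix B.

### 4.1. Lower Bound Analysis

**Theorem 4.1** (Lower bound: smooth case). *For all computation times, sample sizes and deadlines,*

$$\mathcal E\gtrsim LR^2\Phi+\min\Big\{LR^2,\frac{\sigma R}{\sqrt N}\Big\}.\tag{4.1}$$

*The bound holds for non-negative quadratic losses with $2LF(\mathbf w^*)\le\sigma^2$. Its first term holds with $F(\mathbf w^*)=0$.*

In the hard problem, the Hessians of the examples are commuting projections. Applying a projection twice achieves nothing new, so the error of any algorithm is described by a *multilinear* polynomial with one variable per example. Each monomial records a chain of jobs that fits within the deadline. The following lemma bounds all such polynomials at once.

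**Lemma 4.2.** *There is a random variable $\lambda\in(0,1/2)$, depending only on the profile, with the following property. Given $\lambda$, let $B_1,\dots,B_N$ be independent Bernoulli$(\lambda)$ variables. Let $r$ be a real multilinear polynomial with $r(\mathbf 0)=1$ in which every monomial $\prod_{s\in A}b_s$ satisfies $\sum_{s\in A}(1+\kappa_s)^{-1}\le1$. Then*

$$\mathbb E[\lambda\,r(B)^2]\ge\Phi/800.$$

*Remark* 4.3 (Novelty). Three ingredients have precedents. Masked coordinates appear in Shalev-Shwartz et al. (2010), polynomial lower bounds for quadratics go back to Nemirovski & Yudin (1983), and our treatment of general algorithms follows the idea of the block Krylov reduction of Chewi et al. (2023).

The new difficulty is that the degree of $r$ gives too little information, since a fast worker can place all its examples in one monomial. We instead evaluate $r$ along a complex curve whose $s$-th coordinate grows at exponential rate at most $1/(1+\kappa_s)$ in the upper half-plane. The deadline then limits the growth of $r$ on the curve, and Hardy's inequality combines the contributions of all speeds without a logarithmic loss.

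### 4.2. Excess Risk Analysis

Multilevel ASGD runs $I=\lceil\log_2\log_2(N+4)\rceil$ stages of Algorithm 1 on disjoint sets of examples. Each update uses batches $Z_{t,0},\dots,Z_{t,\Lambda}$ of fresh examples, with $|Z_{t,\ell}|=2^\ell$. Small batches come from fast workers and are evaluated at recent points. Large batches come from slow workers and are evaluated at old points. Appendix B.3 specifies all parameters. We write $F_Z$ for the empirical risk on a batch $Z$.

---

**Algorithm 1** One stage of multilevel ASGD

---

**Input:** point $\mathbf x_0$, step size $\eta$, length $T$, delays $\tau_1\le\dots\le\tau_\Lambda$, batches $\{Z_{t,\ell}\}$

**Initialization:** $\mathbf v_0=\mathbf 0$; $\mathbf x_t=\mathbf x_0$ for $t<0$; $c_\ell=18\eta L2^{-\ell}$ for $\ell\in[\Lambda]$; $c=\sum_{\ell=1}^\Lambda c_\ell$

**for** $t=0,\dots,T-1$ **do**

1. Set $\mathbf p_\ell=\mathbf x_{t-\tau_\ell}$ for $\ell\in[\Lambda]$, and $\mathbf p_0=\big(\mathbf v_t+\sum_{\ell=1}^\Lambda c_\ell\mathbf p_\ell\big)/(1+c)$.
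2. Form $\mathbf g_t=\nabla F_{Z_{t,\Lambda}}(\mathbf p_\Lambda)+\sum_{\ell=0}^{\Lambda-1}\big(\nabla F_{Z_{t,\ell}}(\mathbf p_\ell)-\nabla F_{Z_{t,\ell}}(\mathbf p_{\ell+1})\big)$.
3. Update $\mathbf v_{t+1}=\mathbf v_t-\eta\mathbf g_t$ and $\mathbf x_{t+1}=\mathbf p_0-\eta\mathbf g_t/(1+c)$.

**end for**

**Output:** $\sum_{t=1}^T\mu_t\mathbf x_t\big/\sum_{t=1}^T\mu_t$, where $\mu_t=1+\sum_{\ell=1}^\Lambda c_\ell\mathbb I_{[t\ge T-\tau_\ell]}$

---

**Theorem 4.4** (Excess risk: smooth case). *Let $N_\circ=\max\{1/\Phi,N(8I)\}$. Multilevel ASGD finishes by time $\mathcal T$ and uses each example in at most one update and two jobs. On every problem in $\mathcal P_1(L,R,\sigma)$,*

$$\mathbb E[F(\widehat{\mathbf w})]-F(\mathbf w^*)\lesssim LR^2\Phi+\frac{\sigma R}{\sqrt{N_\circ}}.\tag{4.2}$$

*The same holds if $h_j$ is only an upper bound on the duration of the jobs of worker $j$.*

*Remark* 4.5 (Novelty). The estimator is a telescoping control variate, as in SVRG (Johnson & Zhang, 2013), nested variance reduction (Zhou et al., 2018) and multilevel Monte Carlo (Giles, 2008). Cancelling variance by pulling towards an anchor is the idea of Katyusha (Allen-Zhu, 2017), and our two-speed rate is essentially the rate of that method. A warm-up with doubly logarithmic length appears in Song et al. (2020).

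What is new is a hierarchy of moving anchors whose ages match the worker speeds, together with a schedule that makes it feasible. The cost of staleness is then $\sum_\ell2^{-\ell}\tau_\ell$, in which each delay is divided by its batch size. This sum is controlled by the same $\Phi$ as the lower bound.

**Corollary 4.6** (Minimax excess risk).

• *(Low noise). If $\sigma^2\lesssim L^2R^2\Phi$, then $\mathcal E\asymp LR^2\Phi$. This covers non-negative losses with $F(\mathbf w^*)\lesssim LR^2/N$.*

• *(Any noise). If workers with budget below $8I$ hold at most half of the usable examples, then*

$$\mathcal E\asymp LR^2\Phi+\min\{LR^2,\sigma R/\sqrt N\}.$$

• *(Any noise and profile). The right-hand side of Eq. (4.1), evaluated at deadline $\mathcal T$, is attained up to a universal constant by time $8I\mathcal T$.*

## 5. Generalization for Non-smooth Problems

We now take $\alpha\in[0,1)$. A *proximal job* takes an additional input $\beta>0$ and also returns

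$$\operatorname*{argmin}_{\mathbf w'}\Big\{f(\mathbf w';\mathbf z_{i,j})+\frac\beta2\|\mathbf w'-\mathbf w\|^2\Big\}.$$

For a linear model with the hinge or absolute loss, this has a closed form and costs about as much as a gradient. The proof of the next theorem is in Appendix C.

**Theorem 5.1** (Excess risk: non-smooth case). *Let $\mathcal E_\alpha$ be the minimax excess risk over $\mathcal P_\alpha(L,R,\sigma)$ with proximal jobs. For every profile,*

$$LR^{1+\alpha}\Phi^{\frac{1+\alpha}2}\lesssim\mathcal E_\alpha\lesssim LR^{1+\alpha}\Phi^{\frac{1+\alpha}2}+\sigma R\sqrt\Phi.\tag{5.1}$$

*For convex $G$-Lipschitz losses with $\|\mathbf w^*\|\le R$, the minimax excess risk with proximal jobs is $\Theta(GR\sqrt\Phi)$.*

*Remark* 5.2 (Comparison). For Lipschitz losses, the statistical rate $GR/\sqrt N$ is attainable exactly when $\Phi\asymp1/N$. Otherwise the server can read $N$ examples but cannot obtain their full statistical value. With $m\le n$ equally fast workers holding $n$ examples each, order $n$ proximal jobs per worker suffice, in agreement with Woodworth et al. (2018). Xie & Lei (2026) use order $m^2n^2$ gradient jobs per worker in this case. Our lower bound also applies to gradient jobs, but our upper bound needs proximal ones.

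## 6. Application to Unbalanced Participation

The following proposition, proved in Appendix D, evaluates $\Phi$ in three situations.

**Proposition 6.1.**

• *(Few workers). Always $\Phi\le(4+2m/H)/N$. In particular, $\Phi\asymp1/N$ if $m\le\bar n_1$.*

• *(Two speeds). If $K_2=\dots=K_m=K\ge1$, then*

$$\Phi\asymp\frac1{K(K+\bar n_1)}+\frac1N.\tag{6.1}$$

• *(Many speeds). If $n_j=1$, $h_j=j$ and $\mathcal T=m\ge2$, then $\Phi\asymp(\log m)/m$.*

The first case explains the regime $m\le n$ of Xie & Lei (2026). Once one worker can finish $m$ jobs, imbalance affects $\Phi$ only through $N$. In the third case $\max_{s>H}1/(s(1+\kappa_s))\asymp1/m$, so the sum in Eq. (3.1) cannot be replaced by its worst single scale.

*Remark* 6.2 (Illustration). Let $L=R=1$, $\sigma=0$, $h_1=1$ and $h_2=\dots=h_m=h\in[1,1/\epsilon]$. Let $m$ be at least a large constant times $1/\epsilon$. For small $\epsilon$, Eq. (6.1) shows that the optimal time to excess risk $\epsilon$ is of order

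$$\sqrt{\frac h\epsilon}+h\min\Big\{\frac1{n_1\epsilon},\frac1{\sqrt\epsilon}\Big\}.$$

The first term is the time of accelerated gradient descent when a step takes the geometric mean of the two computation times. For $h=\epsilon^{-1/2}$ and large $n_1$, the optimal time is $\epsilon^{-3/4}$. Waiting for the slow workers at every step, or discarding them, takes time $\epsilon^{-1}$. The second term is the cost of the fast worker's finite dataset, and it persists even if that worker is made arbitrarily fast.

*Remark* 6.3 (Comparison). Take instead $\sigma=1$, $h=1/\epsilon$, $m\asymp\epsilon^{-2}$ and sufficiently large local datasets. Then Eq. (2.1) is of order $\epsilon^{-3/2}$, while Corollary 4.6 gives time $O(\epsilon^{-1}\log\log(1/\epsilon))$. This does not contradict the optimality of Eq. (2.1). Its lower bound uses an oracle that need not come from smooth convex losses and that draws a new sample for every query.

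## 7. Conclusion

A single functional of worker participation describes how speed and local data combine in asynchronous convex learning. Under the conditions of Corollary 4.6, and for Lipschitz losses with proximal jobs, repeated passes improve the worst-case risk by at most a constant factor. Correcting stale gradients, by contrast, can save a polynomial factor in time.

Several limitations remain. We do not determine whether the factor $\log\log N$ in the last part of Corollary 4.6 is necessary. The hard instance has dimension exponential in $N$, the constants are not optimized, and the algorithm needs bounds on the computation times. Sharp rates for non-smooth losses with gradient jobs, and for worker-specific distributions, are not addressed here.

## References

Agarwal, A. and Duchi, J. C. Distributed delayed stochastic optimization. *NeurIPS*, 2011.

Allen-Zhu, Z. Katyusha: The first direct acceleration of stochastic gradient methods. *STOC*, 2017.

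Chewi, S., de Dios Pont, J., Li, J., Lu, C., and Narayanan, S. Query lower bounds for log-concave sampling. *FOCS*, 2023.

Garnett, J. B. *Bounded Analytic Functions*. Academic Press, 1981.

Giles, M. B. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

Hardt, M., Recht, B., and Singer, Y. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

Hardy, G. H., Littlewood, J. E., and Pólya, G. *Inequalities*. Cambridge University Press, 1952.

Hendrikx, H., Xiao, L., Bubeck, S., Bach, F., and Massoulié, L. Statistically preconditioned accelerated gradient method for distributed optimization. *ICML*, 2020.

Johnson, R. and Zhang, T. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

Koloskova, A., Stich, S. U., and Jaggi, M. Sharper convergence guarantees for asynchronous SGD for distributed and federated learning. *NeurIPS*, 2022.

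Lee, J. D., Lin, Q., Ma, T., and Yang, T. Distributed stochastic variance reduced gradient methods by sampling extra data with replacement. *JMLR*, 2017.

Lei, Y. and Ying, Y. Fine-grained analysis of stability and generalization for stochastic gradient descent. *ICML*, 2020.

Mishchenko, K., Bach, F., Even, M., and Woodworth, B. Asynchronous SGD beats minibatch SGD under arbitrary delays. *NeurIPS*, 2022.

Nemirovski, A. S. and Yudin, D. B. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Novoselov, K., Dorn, Y., Dvinskikh, D., and Gasnikov, A. The minimax complexity of federated optimization under interpolation: The role of oracle models. arXiv:2610.38354, 2026.

Recht, B., Ré, C., Wright, S., and Niu, F. Hogwild!: A lock-free approach to parallelizing stochastic gradient descent. *NeurIPS*, 2011.

Regatti, J., Tendolkar, G., Zhou, Y., Gupta, A., and Liang, Y. Distributed SGD generalizes well under asynchrony. arXiv:1909.13391, 2019.

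Shalev-Shwartz, S., Shamir, O., Srebro, N., and Sridharan, K. Learnability, stability and uniform convergence. *JMLR*, 2010.

Shamir, O., Srebro, N., and Zhang, T. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.

Song, C., Jiang, Y., and Ma, Y. Variance reduction via accelerated dual averaging for finite-sum optimization. *NeurIPS*, 2020.

Tovmasyan, Z., Maranjyan, A., and Richtárik, P. Rennala MVR: Improved time complexity for parallel stochastic optimization via momentum-based variance reduction. arXiv:2605.08871, 2026.

Tyurin, A. Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics. *ICLR*, 2025.

Tyurin, A. Bridging the gap between homogeneous and heterogeneous asynchronous optimization is surprisingly difficult. arXiv:2609.17483, 2026.

Tyurin, A. and Richtárik, P. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. *NeurIPS*, 2023.

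Tyurin, A., Gruntkowska, K., and Richtárik, P. Freya PAGE: First optimal time complexity for large-scale nonconvex finite-sum optimization with heterogeneous asynchronous computations. *NeurIPS*, 2024.

Woodworth, B. and Srebro, N. An even more optimal stochastic optimization algorithm: Minibatching and interpolation learning. *NeurIPS*, 2021.

Woodworth, B., Wang, J., Smith, A., McMahan, B., and Srebro, N. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. *NeurIPS*, 2018.

Xie, Y. and Lei, Y. Sharper generalization guarantees for asynchronous SGD: Beyond Lipschitzness, smoothness and data homogeneity. *ICML*, 2026.

Ying, Y. and Zhou, D.-X. Unregularized online learning algorithms with general loss functions. *Applied and Computational Harmonic Analysis*, 2017.

Zhou, D., Xu, P., and Gu, Q. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.

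Zhu, P. and Wu, X. Delay-independent constant stepsizes suffice for pure asynchronous SGD. arXiv:2612.47628, 2026.

## Appendix Overview

- **Appendix A** states three known inequalities.
- **Appendix B** proves the lower and upper bounds for smooth losses.
- **Appendix C** treats non-smooth losses.
- **Appendix D** evaluates $\Phi$ on the profiles of Section 6.

## A. Notations and Basic Inequalities

We write $\mathrm i$ for the imaginary unit and $\mathbb H=\{x\in\mathbb C:\operatorname{Im}x\ge0\}$. The variable $X$ is standard Cauchy, so $\mathbb E[e^{\mathrm i\nu X}]=e^{-\nu}$ for $\nu\ge0$. We use $1/k\le\sum_{s\ge k}s^{-2}\le2/k$ for integers $k\ge1$.

**Lemma A.1** (Poisson–Jensen inequality; Garnett, 1981). *If $g$ is entire and bounded on $\mathbb H$, then $\mathbb E\log|g(X)|\ge\log|g(\mathrm i)|$.*

**Lemma A.2** (Dual Hardy inequality; Hardy et al., 1952). *If $a_k\ge0$, then $\sum_{s\ge1}\big(\sum_{k\ge s}a_k/k\big)^2\le4\sum_{k\ge1}a_k^2$.*

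**Lemma A.3** (Ying & Zhou, 2017, Proposition 1). *If $g:\mathbb R^d\to\mathbb R$ is convex and $\nabla g$ is $(\alpha,L)$-Hölder continuous with $\alpha\in(0,1]$, then*

$$g(\mathbf w)-g(\mathbf w')-\langle\nabla g(\mathbf w'),\mathbf w-\mathbf w'\rangle\ge\frac{\alpha L^{-1/\alpha}}{1+\alpha}\|\nabla g(\mathbf w)-\nabla g(\mathbf w')\|^{\frac{1+\alpha}\alpha}.$$

## B. Generalization in the Convex and Smooth Case

### B.1. Proof of Lemma 4.2

*Proof.* **The first step** defines $\lambda$. Let $\nu_s=1/(1+\kappa_s)$, a non-decreasing sequence in $(0,1]$. Put

$$a_s=\frac{\mathbb I_{[s>H]}}{6\sqrt\Phi\,s^2},\qquad\psi_s(x)=a_s\big(e^{\mathrm i\nu_sx}-e^{-\nu_s}\big),\qquad\psi=\sum_{s\ge1}\psi_s,\qquad\lambda=|\psi(X)|^2.$$

The sequence $\nu_s$ takes finitely many values, so $\psi$ is entire. On $\mathbb H$, Eq. (3.2) gives

$$|\psi|\le2\sum_sa_s\le\frac2{3\sqrt\Phi\,(H+1)}\le\frac23.$$

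Moreover, $\psi(\mathrm i)=0$ and $|\psi'(\mathrm i)|=\sum_sa_s\nu_se^{-\nu_s}\ge\sqrt\Phi/(6e)$. In particular $\psi\not\equiv0$, so $0<\lambda<1/2$ almost surely. Applying Lemma A.1 to $\psi(x)(x+\mathrm i)/(x-\mathrm i)$ yields

$$\mathbb E\log\lambda\ge\log\big(4|\psi'(\mathrm i)|^2\big)\ge\log(\Phi/9)-2.\tag{B.1}$$

**The second step** evaluates $r$ on a complex curve. For $s\in[N]$, define

$$\zeta_s(x)=\psi(x)\sum_{k\le s}a_k\big(e^{-\mathrm i\nu_kx}-e^{-\nu_k}\big).$$

Since $\nu_k\le\nu_s$ for $k\le s$, the function $e^{\mathrm i\nu_sx}\zeta_s(x)$ is bounded on $\mathbb H$. Every monomial of $r$ has $\sum_{s\in A}\nu_s\le1$. Hence $e^{\mathrm ix}r(\zeta(x))$ is entire and bounded on $\mathbb H$. Its value at $\mathrm i$ is $e^{-1}r(\mathbf 0)=e^{-1}$, so Lemma A.1 gives

$$\mathbb E\log|r(\zeta(X))|^2\ge-2.\tag{B.2}$$

**The third step** compares $r(\zeta)$ with $r(B)$. Condition on $X$, write $\zeta_s=\zeta_s(X)$, and set

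$$W_s=1+\frac{(\zeta_s-\lambda)(B_s-\lambda)}{\lambda(1-\lambda)}.$$

These variables are conditionally independent, and

$$\mathbb E[W_s|X]=1,\qquad\mathbb E[B_sW_s|X]=\zeta_s,\qquad\mathbb E[|W_s|^2|X]=1+\frac{|\zeta_s-\lambda|^2}{\lambda(1-\lambda)}.$$

Multilinearity therefore gives $r(\zeta)=\mathbb E[r(B)\prod_sW_s\,|\,X]$. Since $X$ is real, $\zeta_s=\psi(X)\sum_{k\le s}\overline{\psi_k(X)}$, and so $|\zeta_s-\lambda|^2=\lambda|\sum_{k>s}\psi_k(X)|^2$. The Cauchy–Schwarz inequality and $\lambda<1/2$ imply

$$|r(\zeta(X))|^2\le e^{2Y}\,\mathbb E[r(B)^2|X],\qquad Y=\sum_{s=1}^N\Big|\sum_{k>s}\psi_k(X)\Big|^2.\tag{B.3}$$

We have $\mathbb E|\psi_k(X)|^2=a_k^2(1-e^{-2\nu_k})\le2a_k^2\nu_k$. Minkowski's inequality and Lemma A.2 give

$$\mathbb E[Y]\le\sum_{s\ge1}\Big(\sum_{k\ge s}a_k\sqrt{2\nu_k}\Big)^2\le8\sum_{k\ge1}k^2a_k^2\nu_k=\frac29.\tag{B.4}$$

Finally, Jensen's inequality and Eqs. (B.1)–(B.4) show that

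$$\log\mathbb E[\lambda r(B)^2]\ge\mathbb E\log\lambda+\mathbb E\log\mathbb E[r(B)^2|X]\ge\log(\Phi/9)-\frac{40}9.$$

The lemma follows from $9e^{40/9}<800$. $\square$

### B.2. Proof of Theorem 4.1

We prove a statement that also covers non-smooth losses.

**Proposition B.1.** *Let $\varphi:[0,\infty)\to[0,\infty)$ be convex with $\varphi(0)=0$. There is a dimension $d$ in which the following holds for every algorithm, even one using proximal jobs. There is a problem $f(\mathbf w;z)=\varphi(\|\Pi_z(\mathbf w-\mathbf w^*)\|)$, with orthogonal projections $\Pi_z$ and $\|\mathbf w^*\|=R$, such that*

$$\mathbb E[F(\widehat{\mathbf w})]-F(\mathbf w^*)\ge\tfrac14\,\varphi\big(R\sqrt\Phi/40\big).$$

*Proof.* **The first step** constructs the problem. Let $\mathcal D$ be uniform on $[2N]$. Let $\pi$ be the law on $\{0,1\}^{2N}$ obtained by drawing $\lambda$ from Lemma 4.2 and then $2N$ independent Bernoulli$(\lambda)$ bits. Put

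$$M=1+\sum_jK_j,\qquad p=2^{2N+2}M,\qquad d=2^{2N}p.$$

Split $\mathbb R^d$ into blocks $\mathbb R^p$ indexed by $b\in\{0,1\}^{2N}$. Let $P_z$ keep the blocks with $b_z=1$ and set the others to zero. Let $\mathbf w^\circ$ have $b$-th block $R\sqrt{\pi(b)}\,\mathbf e_1$, so that $\|\mathbf w^\circ\|=R$. For a uniformly random orthogonal matrix $U$, define

$$f(\mathbf w;z)=\varphi\big(\|P_z(U^\top\mathbf w-\mathbf w^\circ)\|\big).$$

This has the required form, with $\mathbf w^*=U\mathbf w^\circ$ and $F(\mathbf w^*)=0$. The value, the radial subgradient (zero at a minimizer) and the proximal point are all functions of the query and the vector $UP_z(U^\top\mathbf w-\mathbf w^\circ)$. We may therefore take this vector to be the reply. We ignore jobs that end after the deadline and count the output as a final query, so there are at most $M$ queries.

**The second step** handles queries outside the span of earlier vectors. Condition on the examples and on the algorithm's random seed. List the queries and replies in the order in which they occur. Let $V_k$ be the span of the first $k$ of them. Let $\mathcal G_k$ be generated by these events, the restriction of $U^\top$ to $V_k$, and the auxiliary variables introduced below up to that point.

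Given $\mathcal G_k$, the restriction of $U^\top$ to $V_k^\perp$ is a uniformly random isometry onto $(U^\top V_k)^\perp$. This follows by induction. A new query $\mathbf w$ is $\mathcal G_k$-measurable, and we reveal its image under $U^\top$. For a reply to an earlier query $\mathbf w\in V_k$, the vector $P_z(U^\top\mathbf w-\mathbf w^\circ)$ is $\mathcal G_k$-measurable, and we reveal its image under $U$. In both cases, conditioning on the image of one known vector leaves the isometry uniform on the remaining orthogonal complement.

We attach a vector $\boldsymbol\xi$ to each new query $\mathbf w$. If $\mathbf w\in V_k$, let $\boldsymbol\xi$ be an independent standard Gaussian vector. Otherwise, let $\mathbf e$ be the normalized component of $\mathbf w$ in $V_k^\perp$, and put $\boldsymbol\xi=\chi U^\top\mathbf e+\boldsymbol\xi'$. Here $\chi$ is a chi variable with $d-\dim V_k$ degrees of freedom and $\boldsymbol\xi'$ is standard Gaussian on $U^\top V_k$, both drawn independently given $\mathcal G_k$. In either case, $\boldsymbol\xi$ is standard Gaussian on $\mathbb R^d$ given $\mathcal G_k$, and

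$$U^\top\mathbf w\in U^\top V_k+\mathbb R\boldsymbol\xi.\tag{B.5}$$

After padding with independent vectors if necessary, we obtain $M$ independent standard Gaussian vectors.

Let $\Xi_b\subset\mathbb R^p$ be the span of their $b$-th blocks, and let $\Xi=\bigoplus_b\Xi_b$. The space $\Xi$ contains every $\boldsymbol\xi$ and is invariant under every $P_z$. The projection of $\mathbf e_1$ onto $\Xi_b$ has expected squared norm $M/p$. By Markov's inequality and a union bound, with probability at least $1/2$,

$$\operatorname{dist}(\mathbf e_1,\Xi_b)^2\ge1/2\quad\text{for all }b.\tag{B.6}$$

**The third step** extracts a polynomial. Fix a run satisfying Eq. (B.6). Let $J\subseteq[2N]$ be the set of values of the examples used in completed jobs. Assign each $z\in J$ to the worker of smallest index that used it, and let $h(z)$ be the computation time of that worker. Worker $j$ is assigned at most $\bar n_j$ values, so $|J|\le N$.

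List $J$ as $z_1,z_2,\dots$ in order of the assigned workers. If $z_s$ is assigned to worker $j$, then $s\le\bar n_1+\dots+\bar n_j$, and hence $K_j\le\kappa_s$. Consequently,

$$h(z_s)>\frac{\mathcal T}{1+K_j}\ge\frac{\mathcal T}{1+\kappa_s}.\tag{B.7}$$

For $\theta\ge0$, define

$$\mathcal V_\theta=\Xi+\operatorname{span}\Big\{\Big(\prod_{z\in A}P_z\Big)\mathbf w^\circ:\ \emptyset\ne A\subseteq J,\ \sum_{z\in A}h(z)\le\theta\Big\}.$$

By induction, $U^\top$ maps every query or reply occurring by time $\theta$ into $\mathcal V_\theta$. For a query this is Eq. (B.5). For a reply, note that the projections commute and are idempotent. Thus $U^\top\mathbf w\in\mathcal V_\theta$ implies $P_z(U^\top\mathbf w-\mathbf w^\circ)\in\mathcal V_{\theta+h(z)}$, and the job lasts at least $h(z)$.

It follows that $U^\top\widehat{\mathbf w}\in\mathcal V_{\mathcal T}$. The $b$-th block of $\mathbf w^\circ-U^\top\widehat{\mathbf w}$ therefore lies in

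$$r(b_{z_1},b_{z_2},\dots)\,R\sqrt{\pi(b)}\,\mathbf e_1+\Xi_b$$

for one multilinear polynomial $r$ with $r(\mathbf 0)=1$. By Eq. (B.7), $r$ satisfies the condition of Lemma 4.2.

For $z\notin J$, the bit $b_z$ is independent of the arguments of $r$ given $\lambda$. Hence Eq. (B.6) gives

$$\|P_z(U^\top\widehat{\mathbf w}-\mathbf w^\circ)\|^2\ge\frac{R^2}2\sum_b\pi(b)\,b_z\,r(b_{z_1},b_{z_2},\dots)^2=\frac{R^2}2\mathbb E[\lambda r(B)^2]\ge\frac{R^2\Phi}{1600}.$$

At least half of the values $z$ lie outside $J$, the function $\varphi$ is non-decreasing, and Eq. (B.6) has probability at least $1/2$. The bound thus holds on average over $U$, and hence for some fixed $U$. $\square$

*Proof of Theorem 4.1.* Proposition B.1 with $\varphi(x)=Lx^2/2$ gives the term $LR^2\Phi$.

The other term is a standard two-point bound (cf. Woodworth & Srebro, 2021). Let $\theta=\min\{1,\sigma/(2LR\sqrt N)\}$ and $f(w;(b,y))=\frac L2b(w-y)^2$ on $\mathbb R$. Here $b\sim\text{Bernoulli}(\theta)$ and $y\sim\mathcal N(w^*,4N\theta R^2)$ are independent, and $w^*\in\{-R,R\}$. Then

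$$\mathbb E|\nabla f(w^*;\mathbf z)|^2=2LF(w^*)=4L^2N\theta^2R^2\le\sigma^2,\qquad F(w)-F(w^*)=\frac{L\theta}2(w-w^*)^2.$$

An algorithm uses at most $N$ examples, and each newly used example is independent of the past. Its output is thus a randomized function of $N$ independent draws. The Kullback–Leibler divergence between the two laws of these draws is $1/2$. By Pinsker's inequality, for one choice of $w^*$ we have $|\widehat w-w^*|\ge R$ with probability at least $1/4$. The excess risk is then at least $L\theta R^2/8$. Taking the larger of the two lower bounds proves Eq. (4.1). $\square$

### B.3. Proof of Theorem 4.4

We first specify a stage and show that it fits in its time slot. We then bound its error and chain the stages.

**Parameters of a stage.** Number the first $\bar n_j$ examples of all workers by $s=1,\dots,N$, worker by worker. The owner of example $s$ then has budget $\kappa_s$. A stage is determined by an integer $q\ge1$ and a power of two $\rho\ge8q$. If $H<4\rho$, it returns $\mathbf 0$.

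Otherwise, let $T\in\{1,2,4,\dots\}$ satisfy $4\rho T\le H<8\rho T$. For $K\ge4q$, let $\omega(K)$ be the least element of $\{1,2,4,\dots\}$ that is at least $4qT/K$. Then $\omega(K)$ divides $T$. Define

$$s_\ell=2^{\ell+1}\rho T,\qquad\Lambda=\max\{\ell:\kappa_{s_\ell}\ge4q\},\qquad\tau_\ell=2\omega(\kappa_{s_\ell})-2\quad(0\le\ell\le\Lambda).$$

Since $s_1\le H$, we have $\kappa_{s_1}\ge H\ge4qT$. Hence $\Lambda\ge1$ and $\tau_0=\tau_1=0$.

Let $\operatorname{rev}$ reverse the $\log_2T$ binary digits of a number in $\{0,\dots,T-1\}$. For $0\le\ell\le\Lambda$ and each integer $a$ with $(2^\ell-1)T\le a<(2^{\ell+1}-1)T$, place example number $(a+\frac12)\rho$ in the batch $Z_{t,\ell}$ with $t=\operatorname{rev}(a\bmod T)$. This number is smaller than $s_\ell$, so the example exists and its owner has budget at least $\kappa_{s_\ell}$. Each $Z_{t,\ell}$ receives exactly $2^\ell$ examples. A stage uses only odd multiples of $\rho/2$, so stages with different $\rho$ use disjoint examples.

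**Lemma B.2** (Schedule). *A stage can be executed in time $\mathcal T/q$.*

*Proof.* Divide the time into $2T$ ticks of length $\mathcal T/(2qT)$, labelled $-T,\dots,T-1$. The server performs update $t$ at the end of tick $t$. Thus $\mathbf x_t$, and for $t\ge0$ the point $\mathbf p_0$ of update $t$, are known when tick $t$ begins.

Consider a worker used in the stage, with budget $K$ and $\omega=\omega(K)$. For $0\le k<T/\omega$, it processes its examples for the updates $t\in[k\omega,(k+1)\omega)$ during ticks $(k-1)\omega+1,\dots,k\omega$. These windows are disjoint, and each ends in time for its updates.

The query points are known when the window opens. At level $\ell\ge1$ we have $\tau_\ell\ge2\omega-2$, so $t-\tau_\ell\le(k-1)\omega+1$. The second query point, if there is one, is at least as old. At level $0$ we have $\omega=1$, and the window is tick $t$ itself.

It remains to bound the load. The worker's examples correspond to at most $\lceil K/\rho\rceil$ consecutive values of $a$. The window index $\lfloor\operatorname{rev}(a\bmod T)/\omega\rfloor$ is a bijective function of $a\bmod(T/\omega)$. Put $x=K\omega/(4qT)\ge1$. Each window then contains at most

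$$\lceil K\omega/(\rho T)\rceil\le\lceil x/2\rceil\le x$$

examples. Each example needs at most two jobs of duration at most $\mathcal T/K$. The total is at most $2x\mathcal T/K=\omega\mathcal T/(2qT)$, which is the length of the window. $\square$

**Lemma B.3** (Cost of staleness). *Let $H\ge4\rho$ and $\Theta=T2^{-\Lambda}+\sum_{\ell=1}^\Lambda2^{-\ell}(\tau_\ell+1)$. If $q\le2I$, then*

$$\Theta\le80\rho^2T^2\Phi\qquad\text{and}\qquad\frac1{2^\Lambda T}\le\frac{80\rho^2}{N_\circ}.$$

*Proof.* For $\ell\ge2$ we have $s_\ell>H$ and $\sum_{s_\ell\le s<2s_\ell}s^{-2}\ge1/(2s_\ell)$. Since $\kappa_s$ is non-increasing,

$$\sum_{\ell\ge2}\frac{2^{-\ell}}{1+\kappa_{s_\ell}}=2\rho T\sum_{\ell\ge2}\frac1{s_\ell(1+\kappa_{s_\ell})}\le4\rho T\Phi.\tag{B.8}$$

Either $\omega(K)=1$ or $\omega(K)<8qT/K$. Hence $\tau_\ell+1\le1+32qT/(1+\kappa_{s_\ell})$ for $2\le\ell\le\Lambda$. Also $1+\kappa_{s_{\Lambda+1}}\le4q$, which gives

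$$T2^{-\Lambda}\le8qT\,\frac{2^{-(\Lambda+1)}}{1+\kappa_{s_{\Lambda+1}}}.$$

Together with $\tau_1=0$ and Eq. (B.8), these bounds yield $\Theta\le1+128q\rho T^2\Phi\le1+16\rho^2T^2\Phi$. By Eq. (3.2), $1\le(H+1)^2\Phi\le64\rho^2T^2\Phi$. This proves the first claim.

For the second, $1/(2^\Lambda T)\le\Theta/T^2\le80\rho^2\Phi$, and $N(8I)\le N(4q)<s_{\Lambda+1}=4\rho2^\Lambda T$. $\square$

For use in Appendix C, we compare with a point that need not minimize $F$. Let the losses be convex and $L$-smooth. Fix $\mathbf u$ with $\|\mathbf u\|\le R$ and $\mathbb E\|\nabla f(\mathbf u;\mathbf z)\|^2\le\sigma^2$. Write $\Delta(\mathbf w)=F(\mathbf w)-F(\mathbf u)$, and let

$$\Psi\ge\max\big\{LR^2\Phi,\ \sigma R/\sqrt{N_\circ},\ \|\nabla F(\mathbf u)\|R\sqrt\Phi\big\}.\tag{B.9}$$

Smoothness gives

$$\Delta(\mathbf 0)\le\|\nabla F(\mathbf u)\|R+\frac{LR^2}2\le\Psi\Big(\frac1{\sqrt\Phi}+\frac1{2\Phi}\Big).\tag{B.10}$$

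**Lemma B.4** (One stage). *Let $q\le2I$, and let $\mathbf x_0$ be independent of the examples of the stage. Assume $\mathbb E\Delta(\mathbf x_0)\le E$, where $E\ge64\rho^2\Psi$. With $\eta=R^2/(60\rho T\sqrt{\Psi E})$, the output $\bar{\mathbf x}$ satisfies $\mathbb E\Delta(\bar{\mathbf x})\le64\rho\sqrt{\Psi E}$.*

*Proof.* If $H<4\rho$, then $1/\Phi\le16\rho^2$ by Eq. (3.2). Eq. (B.10) gives $\Delta(\mathbf 0)\le12\rho^2\Psi$, which suffices. Assume now $H\ge4\rho$. By Lemma B.3,

$$6\eta L2^{-\Lambda}\le480\rho^2\eta TL\Phi\le8\rho\sqrt{\Psi/E}\le1.\tag{B.11}$$

**First,** we bound the variance. Let $\mathbb E_t$ condition on $\mathbf x_0$ and on the batches of the updates before $t$. The points $\mathbf v_t,\mathbf p_0,\dots,\mathbf p_\Lambda$ are then fixed and the batches $Z_{t,\ell}$ are fresh. By telescoping, $\mathbb E_t[\mathbf g_t]=\nabla F(\mathbf p_0)$. Put $\mathbf p_{\Lambda+1}=\mathbf u$ and

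$$\mathfrak B_\ell=F(\mathbf p_\ell)-F(\mathbf p_0)-\langle\nabla F(\mathbf p_0),\mathbf p_\ell-\mathbf p_0\rangle\ge0.$$

Lemma A.3 with $\alpha=1$ gives $\mathbb E_{\mathbf z}\|\nabla f(\mathbf p_\ell;\mathbf z)-\nabla f(\mathbf p_0;\mathbf z)\|^2\le2L\mathfrak B_\ell$. Therefore

$$\mathbb E_{\mathbf z}\|\nabla f(\mathbf p_\ell;\mathbf z)-\nabla f(\mathbf p_{\ell+1};\mathbf z)\|^2\le4L(\mathfrak B_\ell+\mathfrak B_{\ell+1}),$$

$$\mathbb E_{\mathbf z}\|\nabla f(\mathbf p_\Lambda;\mathbf z)\|^2\le6L(\mathfrak B_\Lambda+\mathfrak B_{\Lambda+1})+3\sigma^2.$$

Let $\mathfrak V_t=\mathbb E_t\|\mathbf g_t\|^2-\|\nabla F(\mathbf p_0)\|^2$. The examples are independent and $\mathfrak B_0=0$, so

$$\mathfrak V_t\le18L\sum_{\ell=1}^\Lambda2^{-\ell}\mathfrak B_\ell+6L2^{-\Lambda}\mathfrak B_{\Lambda+1}+3\sigma^22^{-\Lambda}.\tag{B.12}$$

**Second,** we derive a one-step inequality. The update satisfies

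$$(1+c)(\mathbf x_{t+1}-\mathbf p_0)=(\mathbf v_{t+1}-\mathbf u)+(\mathbf u-\mathbf p_0)+\sum_{\ell=1}^\Lambda c_\ell(\mathbf p_\ell-\mathbf p_0).$$

Insert this identity into the smoothness inequality for $F$ at $\mathbf p_0$. Since $1+c\ge c_1\ge\eta L$, we obtain

$$(1+c)\Delta(\mathbf x_{t+1})\le\sum_{\ell=1}^\Lambda c_\ell\big(\Delta(\mathbf p_\ell)-\mathfrak B_\ell\big)-\mathfrak B_{\Lambda+1}+\langle\nabla F(\mathbf p_0),\mathbf v_{t+1}-\mathbf u\rangle+\frac\eta2\|\mathbf g_t\|^2.$$

Expanding $\|\mathbf v_t-\eta\mathbf g_t-\mathbf u\|^2$ shows that the last two terms have conditional expectation

$$\frac{\|\mathbf v_t-\mathbf u\|^2-\mathbb E_t\|\mathbf v_{t+1}-\mathbf u\|^2}{2\eta}+\eta\mathfrak V_t.$$

By Eqs. (B.11) and (B.12) and the choice of $c_\ell$, every $\mathfrak B_\ell$ has a non-positive total coefficient. Hence

$$(1+c)\mathbb E_t\Delta(\mathbf x_{t+1})\le\sum_{\ell=1}^\Lambda c_\ell\Delta(\mathbf x_{t-\tau_\ell})+\frac{\|\mathbf v_t-\mathbf u\|^2-\mathbb E_t\|\mathbf v_{t+1}-\mathbf u\|^2}{2\eta}+3\eta\sigma^22^{-\Lambda}.\tag{B.13}$$

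**Third,** we sum over $t$. For each $\ell$,

$$\sum_{t=0}^{T-1}\Delta(\mathbf x_{t-\tau_\ell})=\min\{\tau_\ell+1,T\}\Delta(\mathbf x_0)+\sum_{t=1}^{T-1-\tau_\ell}\Delta(\mathbf x_t).$$

After moving the last sums to the left, the coefficient of $\Delta(\mathbf x_t)$ is $\mu_t$. Thus Eq. (B.13) gives

$$\sum_{t=1}^T\mu_t\mathbb E\Delta(\mathbf x_t)\le18\eta L\Theta E+\frac{R^2}{2\eta}+3\eta T\sigma^22^{-\Lambda}.$$

Convexity, $\sum_t\mu_t\ge T$, Lemma B.3 and Eq. (B.9) now yield

$$\mathbb E\Delta(\bar{\mathbf x})\le\frac{\eta T\rho^2}{R^2}\big(1440\Psi E+240\Psi^2\big)+\frac{R^2}{2\eta T}\le(28+30)\rho\sqrt{\Psi E},$$

where the last step uses $\Psi\le E$. $\square$

**The full algorithm.** Define

$$\rho_i=2^{i+4},\qquad q_i=2\min\{2^i,I\},\qquad E_i=2^{14}\rho_i^2\,\Psi\,(N+4)^{2^{i-1-I}}.$$

Starting from $\mathbf 0$, multilevel ASGD runs the stages $i=I,I-1,\dots,1$. Stage $i$ has parameters $(\rho_i,q_i)$, takes the previous output as $\mathbf x_0$, and uses the step size of Lemma B.4 with $E=E_{i+1}$.

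**Theorem B.5** (General version of Theorem 4.4). *Under Eq. (B.9), multilevel ASGD finishes by time $\mathcal T$, and $\mathbb E[F(\widehat{\mathbf w})]-F(\mathbf u)\le2^{25}\Psi$.*

*Proof.* We have $\rho_i\ge8q_i$ and $q_i\le2I$. By Lemma B.2, the total time is at most

$$\mathcal T\sum_{i=1}^I\frac1{q_i}\le\frac{\mathcal T}2\sum_{i=1}^I\Big(2^{-i}+\frac1I\Big)\le\mathcal T.$$

Eqs. (3.2) and (B.10) give $\Delta(\mathbf 0)\le2(N+1)\Psi\le E_{I+1}$. Moreover, $E_{i+1}\ge64\rho_i^2\Psi$ and $64\rho_i\sqrt{\Psi E_{i+1}}=E_i$. The stages use disjoint examples, so Lemma B.4 applies inductively, and the output of stage $i$ has expected error at most $E_i$. Finally, $(N+4)^{2^{-I}}\le2$ gives $E_1\le2^{25}\Psi$. $\square$

Theorem 4.4 follows with $\mathbf u=\mathbf w^*$ and $\Psi=LR^2\Phi+\sigma R/\sqrt{N_\circ}$, since $\nabla F(\mathbf w^*)=\mathbf 0$. The schedule is fixed in advance, so jobs that finish early do not change the iterates.

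### B.4. Proof of Corollary 4.6

*Proof.* Returning $\mathbf 0$ shows that $\mathcal E\le LR^2/2$. The first claim follows from Theorems 4.1 and 4.4 and $N_\circ\ge1/\Phi$, and its statement on $F(\mathbf w^*)$ follows from Eq. (3.2). The second claim follows from $N_\circ\ge N(8I)\ge N/2$.

For the third, let worker $j$ keep only $\bar n_j$ examples, drop the workers with none, and use the deadline $8I\mathcal T$. Then $N$ and $I$ are unchanged, and every remaining budget is at least $8I$. Neither $H$ nor any $\kappa_s$ decreases, so $\Phi$ does not increase. Theorem 4.4 applies with $N_\circ\ge N$. $\square$

## C. Generalization in the Convex and Non-smooth Case

*Proof of Theorem 5.1.* **For the lower bounds,** apply Proposition B.1 with $\varphi(x)=Lx^{1+\alpha}/(2+2\alpha)$. The map $\mathbf v\mapsto\|\mathbf v\|^{\alpha-1}\mathbf v$, set to zero at the origin, is $(\alpha,2)$-Hölder continuous. The resulting problem therefore lies in $\mathcal P_\alpha(L,R,0)$. For $G$-Lipschitz losses, take $\varphi(x)=Gx$.

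**For the upper bounds,** we smooth each loss, as in Woodworth et al. (2018). Put $\delta=R\sqrt\Phi$ and $\beta=6L\delta^{\alpha-1}+\sigma/\delta$. The Moreau envelope

$$f_\beta(\mathbf w;\mathbf z)=\min_{\mathbf w'}\Big\{f(\mathbf w';\mathbf z)+\frac\beta2\|\mathbf w'-\mathbf w\|^2\Big\}$$

is convex and $\beta$-smooth, and one proximal job gives its gradient. It satisfies the standard pointwise bounds

$$\|\nabla f_\beta\|\le\|\nabla f\|,\qquad0\le f-f_\beta\le\|\nabla f\|^2/(2\beta).\tag{C.1}$$

Let $F_\beta$ be its population risk. Theorem B.5 applies to $f_\beta$ with $\mathbf u=\mathbf w^*$ and $\Psi=\beta\delta^2=6L\delta^{1+\alpha}+\sigma\delta$, because $\|\nabla F_\beta(\mathbf w^*)\|\le\sigma$ and $N_\circ\ge1/\Phi$. Hence

$$\mathbb E[F_\beta(\widehat{\mathbf w})]-F_\beta(\mathbf w^*)\lesssim L\delta^{1+\alpha}+\sigma\delta.\tag{C.2}$$

It remains to bound the smoothing error. Let $\alpha>0$ and

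$$\mathfrak D=f(\mathbf w;\mathbf z)-f(\mathbf w^*;\mathbf z)-\langle\nabla f(\mathbf w^*;\mathbf z),\mathbf w-\mathbf w^*\rangle.$$

Lemma A.3, the bound $(1+1/\alpha)^{2\alpha/(1+\alpha)}\le e^{2/e}<3$ and the weighted arithmetic–geometric mean inequality give

$$\|\nabla f(\mathbf w;\mathbf z)-\nabla f(\mathbf w^*;\mathbf z)\|^2\le3L^{\frac2{1+\alpha}}\mathfrak D^{\frac{2\alpha}{1+\alpha}}\le3L\delta^{\alpha-1}\big(L\delta^{1+\alpha}+\mathfrak D\big).$$

Write $\Delta(\mathbf w)=F(\mathbf w)-F(\mathbf w^*)$, which equals $\mathbb E_{\mathbf z}[\mathfrak D]$. Then

$$\mathbb E_{\mathbf z}\|\nabla f(\mathbf w;\mathbf z)\|^2\le2\sigma^2+6L\delta^{\alpha-1}\big(L\delta^{1+\alpha}+\Delta(\mathbf w)\big).$$

This also holds for $\alpha=0$, where the left side is at most $2\sigma^2+2L^2$. By Eq. (C.1) and the choice of $\beta$,

$$\Delta(\mathbf w)\le F_\beta(\mathbf w)-F_\beta(\mathbf w^*)+\sigma\delta+\tfrac12L\delta^{1+\alpha}+\tfrac12\Delta(\mathbf w).$$

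Rearranging and applying Eq. (C.2) proves Eq. (5.1). A $G$-Lipschitz problem belongs to $\mathcal P_0(2G,R,G)$, which gives the last claim. $\square$

## D. Application to Unbalanced Participation

*Proof of Proposition 6.1.* **Few workers.** For $s\le N$, the examples numbered $s,\dots,N$ belong to workers with at most $\kappa_s$ usable examples each. Thus $N-s+1\le m\kappa_s$, and $\kappa_s\ge N/(2m)$ for $s\le N/2$. It follows that

$$\Phi\le\frac{2m}N\sum_{s>H}\frac1{s^2}+\sum_{s>N/2}\frac1{s^2}\le\frac{2m}{NH}+\frac4N.$$

The special case follows from $H\ge\bar n_1$ and Eq. (3.2).

**Two speeds.** Here $H=\max\{\bar n_1,\min\{K,N\}\}$, and $\kappa_s=K$ for $H<s\le N$. Therefore

$$\Phi=\frac1{1+K}\sum_{s>H}\frac1{s^2}+\frac K{1+K}\sum_{s>N}\frac1{s^2}\asymp\frac1{KH}+\frac1N.$$

If $K\le N$, then $H\asymp K+\bar n_1$. If $K>N$, both this expression and the right side of Eq. (6.1) are of order $1/N$.

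**Many speeds.** Here $\kappa_s=\lfloor m/s\rfloor$ and $H=\lfloor\sqrt m\rfloor$. For $s\le m$ we have $m/s\le1+\kappa_s\le2m/s$. Hence

$$\Phi\asymp\frac1m\Big(1+\sum_{\sqrt m<s\le m}\frac1s\Big)\asymp\frac{\log m}m.\qquad\square$$
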